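# A Correction, With a Short Proof, of the Convergence Theorem for Two-Coalition Zero-Sum Games Under Edge Agreements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lei et al. asserted that the iterates of a distributed projected subgradient algorithm converge to a Nash equilibrium of a convex–concave two-coalition zero-sum game under edge agreements. That assertion is false: we give a four-agent game that meets all their hypotheses and whose iterates circle the only equilibrium forever. We then give a short proof of a corrected theorem. It keeps their hypotheses (strongly connected coalitions with self-loops, doubly stochastic weights, bounded subgradients, locally feasible initial estimates, and square-summable but nonsummable steps) and makes explicit that an equilibrium must exist. Under these hypotheses, the step-weighted averages of all agents converge to one equilibrium. The iterates themselves converge under an additional one-sided stability condition, which holds if the total cost is strictly convex in the minimizing variable, strictly concave in the maximizing variable, or separable.**

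***Index Terms*—Edge agreements, ergodic convergence, saddle point, subgradient method.**

## Nomenclature

| *Symbols* | *Meanings* |
|---|---|
| $x(k)$, $y(k)$ | Actual states of the two coalitions at time $k$. |
| $x_i(k)$, $y_j(k)$ | An agent's estimate of its coalition's state. |
| $\hat x_i(k)$, $\hat y_j(k)$ | Weighted means of neighboring estimates. |
| $\bar x_i(k)$, $\bar y_j(k)$ | Step-weighted time averages. |
| $\Omega_{1,i}$, $\Omega_{2,j}$ | Affine constraint sets known to single agents. |
| $\Omega=\Omega_1\times\Omega_2$ | States that satisfy every edge agreement. |
| $Z^*$ | Set of Nash equilibria. |

## I. Introduction

In a two-coalition zero-sum game (ZSG), one network of agents minimizes a sum of private costs and another network maximizes it. Gharesifard and Cortés [2] studied such games in continuous time. In discrete time, Lou et al. [3, Th. 4.1] proved convergence of a subgradient method when the total cost is strictly convex–concave or the equilibrium set has an interior point. Huang et al. [4] treated mirror descent for strictly convex–concave costs, and obtained ergodic convergence for finite-strategy games. In [3] and [4], the members of a coalition share one constraint set.

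Edge agreements [5] are linear constraints between neighbors, so each agent knows a different constraint set. Lei et al. [1, Th. 1] state that a projected subgradient algorithm solves the resulting game for convex–concave costs, with no strictness assumption. Their proof makes clear that this means convergence of the iterates to an equilibrium. We know of no other proof for this setting. Theirs uses entrywise bounds on matrix powers, a convolution lemma from [6], a subspace decomposition, and the mixed-matrix-norm contraction theorem of [7].

**In that generality the theorem is false, so we prove a corrected version.** The contributions are the following.

1) We give a counterexample to [1, Th. 1] for every admissible step-size sequence.
2) Under the hypotheses of [1], and provided that an equilibrium exists, we prove that the time averages of the unchanged algorithm converge to an equilibrium. Under one-sided stability (Definition 1), we obtain the full conclusion of [1].
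3) We simplify the analysis. Disagreement and infeasibility are measured together by the distance to one subspace, and this distance obeys a one-step contraction. This replaces all four tools listed above. Only elementary facts about convex functions are quoted.

The ingredients have precedents. The equality case of Jensen's inequality in Lemma 1 is the paracontraction idea that Fullmer and Morse [8] use for doubly stochastic weights. Lemma 2 is the usual subgradient estimate, as in [1], [3], and [6]. Averaging in centralized saddle-point and monotone problems goes back to Bruck [9] and Nemirovski and Yudin [10]. We identify the limit by Opial's argument [11], in the ergodic form of Brézis and Browder [12]. Definition 1 is a one-sided version of Gol'shtein's stability condition [13], and one-sided strictness is known to suffice for smooth costs in continuous time [14]. The counterexample adapts the classical failure of gradient descent–ascent on bilinear games [15] to bounded subgradients and edge agreements.

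Sections II and III fix the notation and the model. Section IV states the corrected theorem, Section V gives the counterexample, and Section VI concludes. The convergence proofs are in the Appendix.

## II. Preliminaries

### A. Notations

Norms and inner products are Euclidean, $\mathrm{col}(\cdot)$ stacks vectors, and $\mathbf 1$ is the all-ones vector. Given steps $\alpha_k>0$, the time average of a sequence $\xi_k$ is

$$\bar\xi_k=\frac1{\sigma_k}\sum_{t=0}^k\alpha_t\xi_t,\qquad \sigma_k=\sum_{t=0}^k\alpha_t .$$

If $\sigma_k\to\infty$ and $\xi_k\to\xi$, then $\bar\xi_k\to\xi$.

### B. Graph Theory

A weighted digraph is given by weights $a_{il}\ge0$. When $a_{il}>0$, vertex $i$ receives information from $l$, and $l$ is a parent of $i$. Strong connectivity means that every vertex can be reached from every other along directed edges.

### C. Convex Analysis

A vector $s$ is a subgradient of a convex function $f$ at $x$, written $s\in\partial f(x)$, if $f(x')\ge f(x)+\langle s,x'-x\rangle$ for all $x'$. A finite convex function on a Euclidean space has a subgradient at every point. If it is $L$-Lipschitz near that point, then its subgradients there have norm at most $L$.

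A function of $(x,y)$ is convex–concave if it is convex in $x$ and concave in $y$. If it is finite on the whole space, then it is Lipschitz on bounded sets [16, Th. 35.1].

### D. Two-Player ZSGs

Let $U$ be finite and convex–concave, and let $\Omega=\Omega_1\times\Omega_2$ be closed and convex. A point $(x^*,y^*)\in\Omega$ is a Nash equilibrium if

$$U(x^*,y)\le U(x^*,y^*)\le U(x,y^*)\qquad\forall (x,y)\in\Omega. \tag{1}$$

Let $Z^*$ be the set of these points. For $z'=(x',y')$ and $z=(x,y)$, put

$$G(z',z)=U(x',y)-U(x,y').$$

This function is convex and continuous in $z'$, and $G(z',z)=-G(z,z')$. For $z'\in\Omega$, (1) gives

$$z'\in Z^*\iff G(z',z)\le0\quad\forall z\in\Omega. \tag{2}$$

## III. Problem Setup

We use the model of [1]. The coalitions are $\mathcal V_1=\{1,\dots,m\}$ and $\mathcal V_2=\{m+1,\dots,n\}$. The communication graph has self-loops, that is, $a_{ii}>0$ for all $i$. The weights within the two coalitions form matrices $\mathcal A_{11}$ and $\mathcal A_{22}$.

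*Assumption 1:* Every row and column of $\mathcal A_{11}$ and $\mathcal A_{22}$ sums to one.

*Assumption 2:* The digraph of each coalition is strongly connected.

The coalition states are $x=\mathrm{col}(x_{1,1},\dots,x_{m,m})$ and $y=\mathrm{col}(y_{m+1,m+1},\dots,y_{n,n})$, with one block in $\mathbb R^d$ per agent. Agent $i\in\mathcal V_1$ has cost $f_i(x,y)$, and agent $j\in\mathcal V_2$ has cost $-g_j(x,y)$. All $f_i$ and $g_j$ are finite and convex–concave, and

$$U=\sum_{i\in\mathcal V_1}f_i=\sum_{j\in\mathcal V_2}g_j .$$

In [1], an agent's cost involves only those opposing blocks that belong to its parents. This makes the algorithm distributed, but the proofs below do not need it.

The edge agreements of agents $i\in\mathcal V_1$ and $j\in\mathcal V_2$ are

$$A_{i,l}(x_{i,i}-x_{l,l})=b_{i,l},\qquad A_{j,l}(y_{j,j}-y_{l,l})=b_{j,l}, \tag{3}$$

where $l$ runs over the agent's parents in its own coalition. Their solution sets are the affine spaces $\Omega_{1,i}$ and $\Omega_{2,j}$. The problem is to find a point satisfying (1) with $\Omega_1=\bigcap_i\Omega_{1,i}$ and $\Omega_2=\bigcap_j\Omega_{2,j}$.

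## IV. Main Result

Each agent stores an estimate $x_i(k)$ or $y_j(k)$ of its coalition's state. The agent's own block of this estimate is its actual state, and these blocks make up $x(k)$ and $y(k)$. Put

$$\hat x_i(k)=\sum_{l\in\mathcal V_1}a_{il}x_l(k),\qquad \hat y_j(k)=\sum_{l\in\mathcal V_2}a_{jl}y_l(k).$$

Let $P_{1,i}$ and $P_{2,j}$ be the orthogonal projectors onto the linear spaces parallel to $\Omega_{1,i}$ and $\Omega_{2,j}$. The algorithm of [1] is

$$x_i(k+1)=x_i(k)+P_{1,i}\big(\hat x_i(k)-x_i(k)-\alpha_ks_i(k)\big), \tag{4a}$$

$$y_j(k+1)=y_j(k)+P_{2,j}\big(\hat y_j(k)-y_j(k)-\alpha_ks_j(k)\big), \tag{4b}$$

with arbitrary subgradients

$$s_i(k)\in\partial_xf_i(\hat x_i(k),y(k)),\qquad s_j(k)\in\partial_y(-g_j)(x(k),\hat y_j(k)).$$

Display (8) of [1] leaves the subgradient outside the projector. We follow the text of [1] and its equations (9) and (13), which put it inside.

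*Assumption 3:* The steps are positive, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

*Assumption 4:* Each $f_i$ and $g_j$ is $L$-Lipschitz in each of its two arguments.

This is the form in which the subgradient bound is used in Step 1 of the proof in [1]. The bound printed there is weaker, and Proposition 1 covers it as well.

*Definition 1:* The game is *one-sided stable* if some $(x^*,y^*)\in Z^*$ has at least one of the following properties.

- (a) $(x,y^*)\in Z^*$ for every minimizer $x$ of $U(\cdot,y^*)$ on $\Omega_1$.
- (b) $(x^*,y)\in Z^*$ for every maximizer $y$ of $U(x^*,\cdot)$ on $\Omega_2$.

If $Z^*\neq\emptyset$, this holds when $U$ is strictly convex in $x$, when $U$ is strictly concave in $y$, and when $U(x,y)=U_1(x)+U_2(y)$.

**Theorem 1:** Consider the convex–concave game of Section III under Assumptions 1–4, and suppose that $Z^*\ne\emptyset$. Run (4) from any $x_i(0)\in\Omega_{1,i}$ and $y_j(0)\in\Omega_{2,j}$.

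1) The estimates are bounded. Their differences within each coalition tend to zero, as do their distances to $\Omega_1$ and $\Omega_2$, respectively.
2) There is $z^*\in Z^*$ such that $(\bar x_i(k),\bar y_j(k))\to z^*$ for all $i\in\mathcal V_1$ and $j\in\mathcal V_2$. In particular, if the estimates converge, then their limit is an equilibrium.
3) If the game is also one-sided stable, then $(x_i(k),y_j(k))\to z^*$ for all $i\in\mathcal V_1$ and $j\in\mathcal V_2$.

**Proposition 1:** Theorem 1 remains true if Assumption 4 is replaced by the bound printed in [1]: for all $i\in\mathcal V_1$ and $j\in\mathcal V_2$, the subgradients in $\partial_xf_i$ and $\partial_y(-g_j)$ have norm at most $L$ on $\Omega_{1,i}\times\Omega_{2,j}$.

Both results are proved in the Appendix.

*Remark 1:* The condition $Z^*\neq\emptyset$ is necessary, and the proof in [1] uses it tacitly. It does not follow from the other hypotheses: take $d=1$, consensus constraints, and linear costs with $U=\mathbf 1^\top x$.

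*Remark 2:* The averages need no extra communication, since

$$\bar x_i(k)=\bar x_i(k-1)+\frac{\alpha_k}{\sigma_k}\big(x_i(k)-\bar x_i(k-1)\big),$$

and likewise for $\bar y_j$. With these as its output, the algorithm solves every game admitted by [1] that has a solution.

## V. Counterexample

The following trajectory can be computed exactly. It shows that part 3 of Theorem 1 fails if its extra hypothesis is deleted.

**Proposition 2:** There is a convex–concave game that satisfies Assumptions 1, 2, and 4, has a unique equilibrium, and has the following property. For every step sequence satisfying Assumption 3, some feasible initial estimates generate iterates that do not converge and stay a positive distance from the equilibrium.

*Proof:* Take $m=2$, $n=4$, $d=1$, and $a_{il}=1/2$ for all $i,l$. Impose the edge agreements $x_{1,1}=x_{2,2}$ and $y_{3,3}=y_{4,4}$. Every local constraint set is then the line $\mathbb R\mathbf 1\subset\mathbb R^2$. Let $c(p)$ be the point of $[-1,1]$ nearest to $p$, and set

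$$\phi(p,q)=c(p)c(q)+|p-c(p)|-|q-c(q)|.$$

On the intervals $(-\infty,-1)$, $(-1,1)$, and $(1,\infty)$, the slopes of $\phi(\cdot,q)$ are $-1,c(q),1$, and those of $\phi(p,\cdot)$ are $1,c(p),-1$. Thus $\phi$ is convex–concave and $1$-Lipschitz in each variable. Choose

$$f_1=f_2=g_3=g_4=\phi(x_{1,1},y_{3,3})+\phi(x_{2,2},y_{4,4}).$$

Assumptions 1, 2, and 4 hold with $L=2$, and $U(p\mathbf 1,q\mathbf 1)=4\phi(p,q)$.

The origin is a saddle point of $\phi$. The only best response to $q\ne0$ is $p=-\operatorname{sgn}q$, and the only best response to $p\neq0$ is $q=\operatorname{sgn}p$. Any other saddle point would have to satisfy both equations with $p,q\ne0$, which is impossible. The equilibrium is therefore unique.

Suppose that $x_1(k)=x_2(k)=p_k\mathbf 1$ and $y_3(k)=y_4(k)=q_k\mathbf 1$, with $|p_k|,|q_k|<1$. Near $(p_k,q_k)$ we have $\phi(p,q)=pq$, so $s_i(k)=q_k\mathbf 1$ and $s_j(k)=-p_k\mathbf 1$. The projectors fix these vectors, so both readings of [1, (8)] give

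$$p_{k+1}=p_k-\alpha_kq_k,\qquad q_{k+1}=q_k+\alpha_kp_k.$$

For the complex number $\zeta_k=p_k+\mathrm iq_k$, this reads

$$\zeta_{k+1}=(1+\mathrm i\alpha_k)\zeta_k. \tag{5}$$

Choose $0<|\zeta_0|^2<\exp(-\sum_k\alpha_k^2)$. By induction, $|\zeta_k|^2=|\zeta_0|^2\prod_{t<k}(1+\alpha_t^2)<1$, and (5) holds for all $k$. Hence $|\zeta_k|$ increases to some $r>0$. The increments $\arctan\alpha_k$ of its argument tend to zero and have infinite sum. Every point of the circle $|\zeta|=r$ is therefore a cluster point. ∎

*Remark 3:* The error in [1] is in Step 2 of its proof. That step infers that a bounded sequence with $\gamma(k+1)\le\gamma(k)+o(1)$ converges. The sequence $2+\sin\log(k+1)$ refutes this inference.

## VI. Conclusion

Under the hypotheses of [1], the iterates of (4) need not converge, even when the equilibrium is unique. If an equilibrium exists, their weighted averages converge to one, and one-sided stability makes the iterates converge too. The proof handles the network and the edge agreements together through one Euclidean contraction.

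## Appendix

We first fix notation and prove three lemmas. Lemma 3 is needed only for part 3 of Theorem 1.

The rows of the weight matrices sum to one, so (4) commutes with translations of $(x,y)$. We may therefore assume that $0\in Z^*$. All constraint sets are now linear spaces. By induction, each estimate stays in its local constraint set and is fixed by its projector.

Let $w_k$ stack the $n$ estimates, and let $s(k)$ stack the $n$ subgradients. Let $P$ be the block diagonal matrix of the $n$ projectors, and put $W=\mathrm{blockdiag}(\mathcal A_{11}\otimes I,\mathcal A_{22}\otimes I)$. Then (4) becomes

$$w_{k+1}=P\big(Ww_k-\alpha_ks(k)\big). \tag{6}$$

For $z=(x,y)$, let $[z]$ stack $m$ copies of $x$ and $n-m$ copies of $y$. The subspace

$$S=\{[z]:z\in\Omega\}$$

is fixed pointwise by $P$, $W$, and $W^\top$. Write the orthogonal projection of $w_k$ onto $S$ as $[z_k]$, with $z_k=(u_k,v_k)\in\Omega$, and put

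$$e_k=\|w_k-[z_k]\|.$$

**Lemma 1:** There is $\rho\in(0,1)$ such that

$$e_{k+1}\le\rho e_k+\alpha_k\|Ps(k)\|. \tag{7}$$

Moreover, $\sum_ke_k^2<\infty$.

*Proof:* For any $w=\mathrm{col}(w^1,\dots,w^n)$ and any agent $i$, Jensen's inequality gives

$$\Big\|\sum_la_{il}w^l\Big\|^2\le\sum_la_{il}\|w^l\|^2, \tag{8}$$

where $l$ runs over the coalition of $i$. Since $a_{ii}>0$, equality requires $w^l=w^i$ for every such $l$ with $a_{il}>0$. Summing over $i$ yields $\|PWw\|\le\|Ww\|\le\|w\|$.

Suppose that $\|PWw\|=\|w\|$. Then equality holds in (8) for all $i$, so $w=[z]$ for some $z$ by connectivity. Hence $Ww=w$ and $\|Pw\|=\|w\|$. This forces $Pw=w$, that is, $w\in S$. By compactness of the unit sphere of $S^\perp$, there is thus $\rho\in(0,1)$ with $\|PWw\|\le\rho\|w\|$ on $S^\perp$. Now (7) follows from

$$e_{k+1}\le\|w_{k+1}-[z_k]\|=\|PW(w_k-[z_k])-\alpha_kPs(k)\|.$$

Since $\|s(k)\|^2\le nL^2$, (7) and convexity of the square give

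$$e_{k+1}^2\le\rho e_k^2+\frac{nL^2}{1-\rho}\alpha_k^2.$$

Summing, we get $(1-\rho)\sum_{k\le K}e_k^2\le e_0^2+\frac{nL^2}{1-\rho}\sum_k\alpha_k^2$ for every $K$. ∎

Define

$$D_k(x)=\sum_{i\in\mathcal V_1}\|x_i(k)-x\|^2,\qquad E_k(y)=\sum_{j\in\mathcal V_2}\|y_j(k)-y\|^2,$$

and $\delta_k=n(L^2\alpha_k^2+6L\alpha_ke_k)$. Lemma 1 and the Cauchy–Schwarz inequality give $\sum_k\delta_k<\infty$.

**Lemma 2:** For every $(x,y)\in\Omega$,

$$2\alpha_k\big(U(u_k,v_k)-U(x,v_k)\big)\le D_k(x)-D_{k+1}(x)+\delta_k, \tag{9a}$$

$$2\alpha_k\big(U(u_k,y)-U(u_k,v_k)\big)\le E_k(y)-E_{k+1}(y)+\delta_k. \tag{9b}$$

*Proof:* We have $\|\hat x_i(k)-u_k\|\le e_k$ by convexity of the norm. Also $\|y(k)-v_k\|\le e_k$, because $y(k)-v_k$ is a subvector of $w_k-[z_k]$. Therefore

$$\begin{aligned}\langle s_i(k),\hat x_i(k)-x\rangle&\ge f_i(\hat x_i(k),y(k))-f_i(x,y(k))\\&\ge f_i(u_k,v_k)-f_i(x,v_k)-3Le_k.\end{aligned}$$

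Since $P_{1,i}x=x$, (6) gives

$$\|x_i(k+1)-x\|^2\le\|\hat x_i(k)-x\|^2-2\alpha_k\langle s_i(k),\hat x_i(k)-x\rangle+L^2\alpha_k^2.$$

Combine these inequalities and sum over $i\in\mathcal V_1$. By (8), $\sum_i\|\hat x_i(k)-x\|^2\le D_k(x)$, and (9a) follows. Exchanging $(x,f_i,U)$ with $(y,-g_j,-U)$ gives (9b). ∎

The next lemma is a discrete form of Barbalat's argument; compare [17].

**Lemma 3:** Let $\gamma_k$ converge, let $\eta_k\geq0$ be summable, and let $C>0$. If

$$|\beta_{k+1}-\beta_k|\le C\alpha_k\quad\text{and}\quad\alpha_k\beta_k\le\gamma_k-\gamma_{k+1}+\eta_k$$

for all $k$, then $\limsup_k\beta_k\le0$.

*Proof:* Suppose that $\beta_k\ge2\varepsilon>0$ for arbitrarily large $k$. For such a $k$, let $l>k$ be the first index with $\sum_{t=k}^{l-1}\alpha_t\ge\varepsilon/C$. Then $\beta_t\ge\varepsilon$ for $k\le t<l$, so

$$\varepsilon^2/C\le\gamma_k-\gamma_l+\sum_{t\ge k}\eta_t.$$

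The right side tends to zero as $k\to\infty$, a contradiction. ∎

### Proof of Theorem 1

*Step 1: Boundedness and agreement.* For $z=(x,y)\in\Omega$, let $V_k(z)=D_k(x)+E_k(y)=\|w_k-[z]\|^2$. Adding (9a) and (9b) gives

$$2\alpha_kG(z_k,z)\le V_k(z)-V_{k+1}(z)+2\delta_k. \tag{10}$$

If $z\in Z^*$, then $G(z_k,z)\ge0$ by (2). The nonnegative sequence $V_k(z)+2\sum_{t\ge k}\delta_t$ is then nonincreasing. Hence

$$V_k(z)\text{ converges for every }z\in Z^*. \tag{11}$$

In particular, $w_k$ and $z_k$ are bounded. Together with $e_k\to0$, this proves part 1.

*Step 2: Convergence of the averages.* Sum (10) and use the convexity of $G(\cdot,z)$. For every $z\in\Omega$,

$$2G(\bar z_k,z)\le\frac{V_0(z)+2\sum_t\delta_t}{\sigma_k}\longrightarrow0.$$

By (2), every cluster point of $\bar z_k$ lies in $Z^*$.

For $z',z''\in Z^*$, the difference $V_k(z'')-V_k(z')$ equals $2\langle[z_k],[z'-z'']\rangle$ plus a constant. Thus, by (11),

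$$\langle[z_k],[z'-z'']\rangle\text{ converges for all }z',z''\in Z^*. \tag{12}$$

Its time average $\langle[\bar z_k],[z'-z'']\rangle$ then converges as well. If $z'$ and $z''$ are cluster points of $\bar z_k$, passing to the two subsequences gives $\langle[z'],[z'-z'']\rangle=\langle[z''],[z'-z'']\rangle$, so $z'=z''$. The bounded sequence $\bar z_k$ therefore converges to some $z^*\in Z^*$. Since $\|\bar w_k-[\bar z_k]\|\le\bar e_k\to0$, part 2 follows.

*Step 3: Convergence of the iterates.* By symmetry, assume that $(x^*,y^*)$ has property (a) of Definition 1. For $h\in S$, (6) gives $\langle w_{k+1}-w_k,h\rangle=-\alpha_k\langle s(k),h\rangle$. Taking $h=[z_{k+1}-z_k]$ shows that $\|z_{k+1}-z_k\|\le\alpha_k\|s(k)\|$. Since $U$ is Lipschitz, the factors multiplying $\alpha_k$ on the left of (9a) and (10) meet the increment condition of Lemma 3.

Let $(u,v)$ be any cluster point of $z_k$. Lemma 3, (10), and (11) give

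$$U(u,y')\le U(x',v)\qquad\forall(x',y')\in Z^*. \tag{13}$$

In particular, $U(u,y^*)\le U(x^*,v)\le U(x^*,y^*)$. So $u$ minimizes $U(\cdot,y^*)$ on $\Omega_1$, and $(u,y^*)\in Z^*$ by (a).

The same holds for any other cluster point $u'$ of $u_k$. Applying (12) to $(u,y^*)$ and $(u',y^*)$ shows that $\langle u_k,u-u'\rangle$ converges, whence $u=u'$. Thus $u_k\to u$, and $D_k(x)$ converges for every $x$.

Now apply Lemma 3 to (9a), and apply (13) to the equilibrium $(u,y^*)$. For all $(x,y)\in\Omega$, we obtain

$$U(u,y)\le U(u,y^*)\le U(u,v)\le U(x,v).$$

Hence $(u,v)\in Z^*$. By (11), $V_k(u,v)$ converges, and it has a subsequence that tends to zero. Therefore $w_k\to[(u,v)]$, and $(u,v)=z^*$ by part 2. ∎

### Proof of Proposition 1

We show that $\sum_ke_k^2<\infty$ and that $w_k$ is bounded, after which local Lipschitz continuity suffices. Equations (6) and (7) remain valid, since they did not use Assumption 4. Let $x^\perp$ and $y^\perp$ denote the components orthogonal to $\Omega_1$ and $\Omega_2$. Constants $C$ may change from line to line but do not depend on $k$, $x$, or $y$.

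*Step 1: The projected subgradients.* Fix $i\in\mathcal V_1$ and $h\in\Omega_{1,i}$. By convexity, the limit

$$r_h(y)=\lim_{t\to+\infty}f_i(th,y)/t$$

exists in $(-\infty,+\infty]$. The subgradient inequality gives $\langle s,h\rangle\le r_h(y)$ for all $x$ and all $s\in\partial_xf_i(x,y)$. In particular, $r_h+r_{-h}\ge0$. The printed bound gives $r_h\le L\|h\|$ on $\Omega_2$.

The midpoint of $y$ and $-y^\perp$ lies in $\Omega_2$. Concavity in $y$ therefore yields

$$r_h(y)+r_h(-y^\perp)\le2L\|h\|.$$

So each $r_h$ is finite and concave, and hence lies below an affine function. It follows that

$$\langle s,h\rangle\le r_h(y)\le2L\|h\|+r_{-h}(-y^\perp)\le C(1+\|y^\perp\|).$$

Letting $h$ run over an orthonormal basis of $\Omega_{1,i}$ and its negatives, we get

$$\|P_{1,i}s\|\le C(1+\|y^\perp\|)\qquad\forall x,y,\ \forall s\in\partial_xf_i(x,y). \tag{14}$$

The symmetric bound holds for $-g_j$, so $\|Ps(k)\|\le C(1+e_k)$. Since $\alpha_k\to0$, (7) gives $e_{k+1}\le\frac{1+\rho}2e_k+C\alpha_k$ for large $k$. As in Lemma 1, $\sum_ke_k^2<\infty$.

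*Step 2: The costs near $\Omega$.* Put $R=1+\sup_ke_k$, $N=1+\|x\|+\|y\|$, and

$$T_R=\{(x,y):\|x^\perp\|\le R,\ \|y^\perp\|\le R\}.$$

On $T_R$, (14) and its symmetric counterpart give

$$|f_i(x,y)-f_i(x^\perp,y)|\le C\|x\|,\qquad|g_j(x,y)-g_j(x,y^\perp)|\le C\|y\|.$$

Passing from $(x,y)$ to $(x^\perp,y)$ and then to $(x^\perp,y^\perp)$ shows that $|U|\le CN$ on $T_R$.

The concave functions $f_i(x^\perp,\cdot)$ with $\|x^\perp\|\le R$ are uniformly bounded on the unit ball, so $f_i(x^\perp,y)\le C(1+\|y\|)$. Thus $f_i\le CN$ on $T_R$. Since $f_i=U-\sum_{l\neq i}f_l$, we also have $|f_i|\le CN$ there. By symmetry, $|g_j|\le CN$ on $T_R$.

For $(x,y)\in T_{R-1}$ and $0\ne s\in\partial_xf_i(x,y)$, it follows that

$$\|s\|\le f_i(x+s/\|s\|,y)-f_i(x,y)\le CN.$$

The same argument, with a change of sign for the concave variable, applies to either argument of any cost. Consequently, on $T_{R-1}\cap\{\|x\|,\|y\|\le r\}$, the partial subgradients and partial Lipschitz constants are at most $C(1+r)$.

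*Step 3: Boundedness.* At time $k$ and with test point $0\in Z^*$, the proof of Lemma 2 uses only points of this set with $r=\|w_k\|$. So (10) holds at $z=0$ with $L$ replaced by $C(1+\|w_k\|)$. Since $G(z_k,0)\ge0$,

$$1+\|w_{k+1}\|^2\le\big(1+C(\alpha_k^2+\alpha_ke_k)\big)\big(1+\|w_k\|^2\big).$$

The series $\sum_k(\alpha_k^2+\alpha_ke_k)$ converges, so $w_k$ is bounded.

The costs are Lipschitz on bounded sets. Hence $s(k)$ is bounded, and Lemma 2 holds for each fixed test point with a constant $L$ depending on that point. The proof of Theorem 1 uses one test point at a time, and needs Lipschitz continuity only on bounded sets. It therefore applies unchanged. ∎
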